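# A SHORT PROOF OF SHOLOKHOVICH'S CONVERGENCE CRITERION FOR UNSTABLE EXTREMAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sholokhovich's criterion concerns a strictly convex reflexive Banach space. It says that least-norm regularization converges strongly to the least-norm minimizer, for every solvable problem with a quasiconvex lower semicontinuous functional on a closed convex set, exactly when the space is an $E$-space. We give a short self-contained proof. Necessity is obtained from one supporting functional and an explicit sequence of cones. The same cones show that it is enough to test convex Lipschitz functionals, without constraints and with the minimal value known exactly.

**1.** Let $M$ be a closed convex subset of a real Banach space $X$. Our subject is the problem

$$\inf_{x\in M}F(x)=F_0, \tag{1}$$

whose set of solutions $\Omega_0$ is always assumed nonempty. A minimizing sequence need not approach $\Omega_0$, and regularization, which goes back to Tikhonov $^{(1)}$, serves to select one that does. Sholokhovich $^{(2)}$ selected the elements of least norm in level sets of $F$. His main result, Theorem 2 of $^{(2)}$, identifies the strictly convex reflexive spaces in which this procedure converges for all quasiconvex lower semicontinuous $F$. We prove it in full in Sec. 3. Section 4 strengthens the necessity part, and Sec. 5 derives the other three geometric criteria of $^{(2)}$.

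For sufficiency we use the usual compactness argument of the residual method (see $^{(3)}$, and $^{(4)}$ for metric projections). The lemma of Sec. 2 is also known $^{(5,6)}$, and its proof is included for completeness. What is offered here is the construction that proves necessity. It uses cones of Bishop and Phelps $^{(7)}$, on which the increment of a linear functional controls the distance from the vertex. The note $^{(2)}$ contains no proofs. Its author returned to the subject in $^{(8,9)}$; I have not had access to the full texts of those papers, so I cannot give a line-by-line comparison with them.

**2.** We write $U$ for the closed unit ball, $\rho$ for distance, and $\rightharpoonup$ for weak convergence. A functional is **quasiconvex** if $F\big(\frac{x+y}{2}\big)\le\max\{F(x),F(y)\}$ for all $x,y$. Call problem (1) **admissible** if $M$ is closed and convex, $F$ is quasiconvex and lower semicontinuous, and $\Omega_0\ne\varnothing$. The level sets

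$$L_c=\{x\in M: F(x)\le c\}$$

are then closed and contain the midpoint of any two of their points, so they are convex.

The space $X$ has the **Efimov–Stechkin property** $^{(6,10)}$ if the following holds for every $p\in X$ and every nonempty sequentially weakly closed set $A$: each sequence $a_n\in A$ with $\|a_n-p\|\to\rho(p,A)$ has a subsequence converging strongly to a point of $A$. An **$E$-space** is a strictly convex Banach space with this property.

Until Sec. 5 we need only the following textbook facts. Every unit vector $x$ has a supporting functional $f\in X^*$, meaning that $\|f\|=f(x)=1$. Closed convex sets are weakly closed, and so the norm is weakly lower semicontinuous. Bounded sequences in a reflexive space have weakly convergent subsequences. Consequently, in a strictly convex reflexive space every nonempty closed convex set has exactly one element of least norm.

We shall work with the Kadec–Klee condition

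$$w_n\rightharpoonup x,\quad \|w_n\|\to\|x\|\quad\Longrightarrow\quad\|w_n-x\|\to0. \tag{K}$$

To verify it we may assume $\|x\|=1$. It is also enough to find a strongly convergent subsequence of $\{w_n\}$, since its limit must be $x$ and the same reasoning applies to every subsequence. Given such $w_n$ and $x$, choose a supporting functional $f$ at $x$. Since $f(w_n)\to1$, after dropping finitely many terms we can put $u_n=w_n/f(w_n)$, and then

$$f(u_n)=1,\qquad \|u_n\|\to1,\qquad \|u_n-w_n\|\to0. \tag{2}$$

**Lemma.** *For a reflexive space, the Efimov–Stechkin property is equivalent to* (K).

**Proof.** The sequence $\{u_n\}$ in (2) minimizes the norm on the weakly closed hyperplane $\{f=1\}$. Under the Efimov–Stechkin property it has a strongly convergent subsequence, and hence so does $\{w_n\}$.

Conversely, let $p,A,a_n$ be as in the definition. Along a subsequence, $a_n\rightharpoonup a\in A$, and $\rho(p,A)\le\|a-p\|\le\lim\|a_n-p\|=\rho(p,A)$. Now apply (K) to $a_n-p$. ∎

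**3.** Suppose that for each $\delta>0$ we know a number $F_\delta$ with $|F_\delta-F_0|\le\delta$. The regularized problem is to find

$$\min_{x\in\Omega_\delta}\|x\|,\qquad \Omega_\delta=\{x\in M:F(x)\le F_\delta+\delta\}. \tag{3}$$

Observe that $\Omega_0\subseteq\Omega_\delta\subseteq L_{F_0+2\delta}$. If $X$ is strictly convex and reflexive and (1) is admissible, then (3) has a unique solution $x_\delta$, and $\Omega_0$ has a unique element $x_0$ of least norm.

**Theorem 1** (Theorem 2 of $^{(2)}$). *Let $X$ be a strictly convex reflexive Banach space. Then these two conditions are equivalent:*

a) *$\|x_\delta-x_0\|\to0$ as $\delta\to0$, for every admissible problem* (1) *and every choice of the numbers $F_\delta$;*

b) *$X$ is an $E$-space.*

**Proof.** By the lemma, b) is equivalent to (K).

b) ⇒ a). Let $c\ge F_0$, and let $p$ be the element of least norm in $L_c$. We claim that

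$$z_n\in M,\quad \limsup F(z_n)\le c,\quad\limsup\|z_n\|\le\|p\|\quad\Longrightarrow\quad \|z_n-p\|\to0. \tag{4}$$

Every subsequence of $\{z_n\}$ has a further subsequence converging weakly to some $z$. This limit lies in each of the weakly closed sets $L_{c'}$ with $c'>c$, and hence in $L_c$. Along that subsequence,

$$\|p\|\le\|z\|\le\liminf\|z_n\|\le\limsup\|z_n\|\le\|p\|.$$

Thus $z=p$, and the convergence is strong by (K). This proves (4). Since $F(x_\delta)\le F_0+2\delta$ and $\|x_\delta\|\le\|x_0\|$, assertion a) follows on taking $c=F_0$.

a) ⇒ b). Let $w_n\rightharpoonup x$ and $\|w_n\|\to\|x\|=1$, and take $f$ and $u_n$ as in (2). We shall build a problem with $x_0=x$ whose regularized solutions follow the points $u_n$.

Pass to a subsequence with $\|u_n\|\le1+4^{-n}$ for $n\ge1$, and put $y_n=(1-2^{-n})u_n$. Then $\|y_n-w_n\|\to0$ and

$$f(y_n)=1-2^{-n},\qquad \|y_n\|\le f(y_n)+4^{-n}\le1. \tag{5}$$

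Consider the closed convex cone with vertex $y_n$,

$$C_n=\{z\in X:\ \|z-y_n\|\le2^{n+2}f(z-y_n)\}.$$

Besides its vertex, $C_n$ contains $x$ and all $y_m$ with $m>n$. Indeed, by (5) each of these points $z$ satisfies $\|z-y_n\|\le2$ and $f(z-y_n)\ge2^{-n-1}$.

Take $M=X$. Put $F(z)=1/n$ if $n$ is the first index with $z\notin C_n$, and $F(z)=0$ if there is no such index. For $c\ge0$ the set $L_c$ is the intersection of those $C_n$ for which $1/n>c$ (all of $X$ if there are none). Hence $F$ is quasiconvex and lower semicontinuous, $F_0=0$, and $x\in\Omega_0=\bigcap_nC_n$. Every $z\in\Omega_0$ satisfies $\|z\|\ge f(z)\ge\sup_nf(y_n)=1$, so $x_0=x$.

Choose $F_\delta=0$, and let $z_n$ be the solution of (3) for $\delta=1/(n+1)$. For this $\delta$ the set $\Omega_\delta=C_1\cap\dots\cap C_n$ contains $y_n$, so $f(z_n)\le\|z_n\|\le\|y_n\|$. Since $z_n\in C_n$, (5) gives

$$\|z_n-y_n\|\le2^{n+2}\big(\|y_n\|-f(y_n)\big)\le2^{2-n}.$$

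By a), $z_n\to x$ strongly. Therefore $y_n\to x$, and so $w_n\to x$ along the chosen subsequence. This proves (K). ∎

**4.** The functional just constructed is discontinuous. Combining the inequalities that define the cones gives a convex Lipschitz functional with the same effect.

**Theorem 2.** *Let $X$ be a strictly convex reflexive Banach space. Suppose that $\|x_\delta-x_0\|\to0$ as $\delta\to0$ whenever $M=X$, the functional $F$ is convex and Lipschitz and attains its minimum, and $F_\delta=F_0$ for all $\delta$. Then $X$ is an $E$-space.*

**Proof.** Keep $w_n,x,f,y_n,C_n$ from the preceding proof, and set

$$\varphi_k(z)=2^{-k-2}\|z-y_k\|-f(z-y_k),\qquad F(z)=\sup_{k\ge1}\frac{\max\{\varphi_k(z),0\}}{k!}.$$

Each $\varphi_k$ is convex and $2$-Lipschitz, and $C_k=\{\varphi_k\le0\}$. Thus $F(x)=0$, and $F$ is finite, convex and Lipschitz. Again $\Omega_0=\bigcap_kC_k$ and $x_0=x$.

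We have $\varphi_k(y_n)\le0$ for $k\le n$. For $k>n$, (5) gives $\varphi_k(y_n)\le2^{-k-1}+2^{-n}-2^{-k}\le2^{-n}$. Hence $y_n\in\Omega_{\delta_n}$, where $\delta_n=2^{-n}/(n+1)!$. The solution $z_n=x_{\delta_n}$ therefore satisfies

$$f(z_n-y_n)\le\|y_n\|-f(y_n)\le4^{-n},\qquad \varphi_n(z_n)\le n!\,\delta_n=\frac{2^{-n}}{n+1}.$$

Adding these inequalities and multiplying by $2^{n+2}$, we get $\|z_n-y_n\|\le2^{2-n}+4/(n+1)$. As before, $z_n\to x$ yields (K). ∎

**5.** We finish with Theorems 1, 3 and 4 of $^{(2)}$. Reflexivity is not assumed in them, and here, for the first time, we use James's theorem $^{(11)}$: a Banach space is reflexive if every continuous linear functional attains its norm on $U$.

Problem (3) is **stable** if, for all $\delta$ and $F_\delta$, it has a unique solution and every sequence minimizing the norm on $\Omega_\delta$ converges strongly to that solution. A set $R\subseteq M$ is a **stabilization class** if $\rho(z_n,\Omega_0)\to0$ whenever $z_n\in R$ and $F(z_n)\to F_0$. Put $R_0=M\cap\rho(0,\Omega_0)U$.

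**Theorem 3.** *A Banach space $X$ is strictly convex and reflexive if and only if* (3) *is uniquely solvable for every admissible problem and all $\delta$, $F_\delta$. If $X$ is strictly convex, then these three conditions are equivalent:*

a) *problem* (3) *is stable for every admissible problem* (1);

b) *$R_0$ is a nonempty stabilization class for every admissible problem* (1);

c) *$X$ is an $E$-space.*

**Proof.** For $\|f\|=1$ consider the problem with $M=H_f=\{f=1\}$ and $F=0$. Here $\Omega_\delta=\Omega_0=H_f$ and $\rho(0,H_f)=1$, so the solution set of (3) is $H_f\cap U=R_0$. Solvability of (3), and likewise each of a), b), c), makes this set nonempty for every such $f$. Each of them therefore implies reflexivity, by James's theorem.

A segment in the unit sphere lies in $H_f\cap U$ if $f$ is a supporting functional at its midpoint. So unique solvability also implies strict convexity. The converse was noted in Sec. 3, and the first assertion is proved.

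If c) holds, then (4) with $c=F_\delta+\delta$ gives a). Also $x_0\in R_0$, and (4) with $c=F_0$ gives b).

It remains to deduce (K) from each of a) and b). Take $w_n,x,f,u_n$ as in (2). Under a), the sequence $\{u_n\}$ converges strongly because it minimizes the norm on $H_f$. Under b), take $M=U$ and $F=-f$. Strict convexity gives $\Omega_0=\{x\}$, so $R_0=U$, and the minimizing sequence $w_n/\|w_n\|$ converges strongly to $x$. In both cases $\|w_n-x\|\to0$. ∎

## CITED LITERATURE

$^{1}$ A. N. Tikhonov, Zh. Vychisl. Mat. Mat. Fiz., **6**, No. 4, 631 (1966).

$^{2}$ V. F. Sholokhovich, *Unstable extremal problems and geometric properties of Banach spaces*, Dokl. Akad. Nauk SSSR, **195**, No. 2, 289 (1970).

$^{3}$ M. Grasmair, M. Haltmeier, O. Scherzer, *The residual method for regularizing ill-posed problems*, arXiv:0905.1187.

$^{4}$ M. Tsukada, *Convergence of best approximations in a smooth Banach space*, J. Approx. Theory, **40**, 301 (1984).

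$^{5}$ Ky Fan, I. Glicksberg, Duke Math. J., **25**, No. 4, 553 (1958).

$^{6}$ I. Singer, Rev. Roumaine Math. Pures Appl., **9**, No. 2, 167 (1964).

$^{7}$ E. Bishop, R. R. Phelps, *The support functionals of a convex set*, Proc. Sympos. Pure Math., **7**, 27 (1963).

$^{8}$ V. F. Sholokhovich, *On stability of extremal problems in Banach space*, Math. USSR-Sb., **14**, No. 3, 417 (1971).

$^{9}$ V. F. Sholokhovich, Izv. Vyssh. Uchebn. Zaved. Mat., No. 7, 113 (1972).

$^{10}$ N. V. Efimov, S. B. Stechkin, Dokl. Akad. Nauk SSSR, **140**, No. 3, 522 (1961).

$^{11}$ R. C. James, *Characterizations of reflexivity*, Studia Math., **23**, 205 (1964).
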